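# Minimal Finite Factors and VC-Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guzmán-Pro showed that if $\mathrm{CSP}(\mathbb S)$ is in GMSNP, then $\mathbb S$ has a minimal finite factor: a finite structure that maps to the same finite structures as $\mathbb S$. We ask for which *infinite* targets this factor remains minimal. For signatures of arity at most two, we prove the Sparse Incomparability Lemma, without its time bound, for every $\omega$-categorical target $\mathbb B$ of finite VC-dimension. That is, if a finite loopless structure $\mathbb A$ does not map to $\mathbb B$, then there are structures of arbitrarily large girth that map to $\mathbb A$ and not to $\mathbb B$. Hence, in these signatures, a loopless minimal finite factor of a GMSNP template is minimal among all such targets. The dividing line is exact: an $\omega$-categorical structure is NIP if and only if the lemma holds for all digraphs definable in it. We also construct an $\omega$-categorical structure with no minimal finite factor.

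## 1 Introduction

For a possibly infinite graph $\mathbb G$, let $\mathrm{CSP}(\mathbb G)$ be the class of finite graphs with a homomorphism to $\mathbb G$. Suppose that this class contains every triangle-free 3-colourable graph. If $\mathbb G$ is finite, then it must also contain the triangle, by the Sparse Incomparability Lemma [12, 8]. If $\mathbb G$ is infinite, it need not, as the generic triangle-free graph shows.

Guzmán-Pro [7] proved that the finite case reflects a property of every CSP expressible in the logic GMSNP, that is, of every forbidden pattern problem. Such a problem $\mathrm{CSP}(\mathbb S)$ is *finite-domain up to high girth*: on inputs of large girth it agrees with $\mathrm{CSP}(\mathbb C)$ for some finite $\mathbb C$. It follows that $\mathbb C$ is a *minimal finite factor* of $\mathbb S$, meaning that $\mathbb S\to\mathbb B$ and $\mathbb C\to\mathbb B$ are equivalent for all finite $\mathbb B$. In the example above, $\mathbb C$ is the triangle. We study how much of the finiteness of $\mathbb B$ is needed.

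**Question 1.** *Which infinite structures $\mathbb B$ have the following property? Whenever $\mathrm{CSP}(\mathbb S)$ is in GMSNP and the minimal finite factor $\mathbb C$ of $\mathbb S$ is loopless, $\mathbb S\to\mathbb B$ implies $\mathbb C\to\mathbb B$.*

Loops are excluded because the minimal finite factor of the infinite clique $\mathbb K_\omega$ is a loop. We treat them separately in Theorem 13.

We work with $\omega$-categorical targets, the usual setting of infinite-domain constraint satisfaction, and with relations of arity at most two. Our main result (Theorem 4) is that sparse incomparability holds for all such targets of finite VC-dimension. It has the following consequences.

- Every such target has the property in Question 1.
- An $\omega$-categorical structure is NIP if and only if all digraphs definable in it have that property.
- The CSP of an $\omega$-categorical digraph of finite VC-dimension is finite-domain up to high girth if and only if the digraph is homomorphically equivalent to a finite digraph or to $\mathbb K_\omega$.

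Neither $\omega$-categoricity nor finite VC-dimension can be dropped from Theorem 4. Independently of that theorem, we show that the two conditions do not guarantee that a minimal finite factor exists. The existence question for $\omega$-categorical structures is mentioned in [7, Section 3.1].

The closest earlier result that we know is the Temporal Sparse Incomparability Lemma of Kun and Nešetřil [9]. It concerns first-order reducts of $(\mathbb Q,<)$ whose tuples have no repeated entries. It allows any arity and comes with a randomized polynomial-time construction, and our theorem does neither. On the other hand, we assume no description of the target, no bound on its orbit growth, and nothing about the VC-dimension of quantified formulas.

The classical proof of sparse incomparability takes a sparse random cover of $\mathbb A$ and a union bound over all maps to the target. We have no suitable bound on the number of such maps, and use the girth Ramsey theorem of Reiher and Rödl [13] instead. That theorem was recently used by Bourneuf, Kiladjian and Thomassé [2] to force large VC-dimension in completions of partial matrices. Our central step, Lemma 10, shows that two homomorphisms that agree on a bounded set remain nearly interchangeable far away from it. This is an approximate analogue of a chain of algebraic closures, the obstruction to universal graphs studied by Cherlin, Shelah and Shi [3].

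Section 2 collects the background. Section 3 proves the main theorem, and Section 4 contains the applications and two open questions.

## 2 Preliminaries

We write $A,B,\dots$ for the domains of structures $\mathbb A,\mathbb B,\dots$, and $[n]$ for $\{1,\dots,n\}$.

### 2.1 Binary structures and girth

A structure is *binary* if its signature consists of finitely many relation symbols of arity one or two. An *arc* of a binary structure $\mathbb A$ is a triple $(R,u,v)$ with $(u,v)\in R(\mathbb A)$. It is a *loop* if $u=v$. The *girth* of $\mathbb A$ is the girth of the undirected multigraph formed by its arcs. So, as in [9], a loop is a cycle of length one, and two arcs on the same pair of vertices form a cycle of length two. An undirected input graph is represented by any of its orientations.

We write $\mathbb A\to\mathbb B$ if there is a homomorphism from $\mathbb A$ to $\mathbb B$. The class of finite structures that map to $\mathbb B$ is $\mathrm{CSP}(\mathbb B)$, and $\mathrm{CSP}_{>l}(\mathbb B)$ consists of its members of girth larger than $l$. A finite structure $\mathbb C$ is a *finite representative* of $\mathbb S$ if $\mathrm{CSP}_{>l}(\mathbb S)=\mathrm{CSP}_{>l}(\mathbb C)$ for some $l$. If one exists, $\mathrm{CSP}(\mathbb S)$ is *finite-domain up to high girth*.

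A CSP is in GMSNP if its yes-instances are the structures whose vertices and tuples can be coloured, from a fixed finite palette, so that none of finitely many connected coloured patterns maps to them. We only need the following facts about these notions.

**Theorem 2** ([7, Theorem 9 and Lemma 12]). *Every CSP in GMSNP is finite-domain up to high girth. Every finite representative of a structure $\mathbb S$ is a minimal finite factor of $\mathbb S$.*

Minimal finite factors are unique up to homomorphic equivalence.

### 2.2 $\omega$-categoricity and VC-dimension

A finite or countable structure $\mathbb B$ is *$\omega$-categorical* if $\mathrm{Aut}(\mathbb B)$ has finitely many orbits on $B^k$ for every $k$. We use the standard *compactness* property: a countable structure maps to such a $\mathbb B$ whenever all its finite substructures do (see [1]).

A family of sets *shatters* a set $Y$ if every subset of $Y$ is the intersection of $Y$ with a member of the family. A binary structure $\mathbb B$ has *finite VC-dimension* if there is an integer $D$ such that, for each binary symbol $R$, neither the out-neighbourhoods nor the in-neighbourhoods of $R(\mathbb B)$ shatter a set of size $D$. By the Sauer–Shelah lemma, each of these families then has at most $(n+1)^D$ different intersections with a set of size $n$.

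A structure $\mathbb M$ is *NIP* if for every formula $\phi(\bar x,\bar y)$ the sets $\{\bar x:\mathbb M\models\phi(\bar x,\bar y)\}$ do not shatter arbitrarily large finite sets (see [14]). A structure is *definable in* $\mathbb M$ if its domain is a finite power of $M$ and its relations are first-order definable in $\mathbb M$ without parameters.

### 2.3 The girth Ramsey theorem

A uniform hypergraph is *linear* if distinct edges share at most one vertex. A set of copies of a linear hypergraph is a *forest of copies* if it has an enumeration $F_1,\dots,F_p$ with the following property. For each $j$, the set $V(F_j)\cap\bigcup_{i<j}V(F_i)$ either has at most one element, or is an edge both of $F_j$ and of some $F_i$ with $i<j$.

**Theorem 3** (Reiher and Rödl [13, Theorem 1.7]). *For every finite linear uniform hypergraph $F$ and all positive integers $r,l$, there are a finite linear hypergraph $\hat F$ and a set $\mathcal F$ of induced copies of $F$ in $\hat F$ such that*

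- *every $r$-colouring of the edges of $\hat F$ makes some member of $\mathcal F$ monochromatic, and*
- *any at most $l$ members of $\mathcal F$ belong to a subset of $\mathcal F$ that is a forest of copies.*

## 3 Large girth

A binary structure $\mathbb B$ has the *sparse incomparability property* if the following holds. For every finite loopless $\mathbb A$ with $\mathbb A\not\to\mathbb B$ and every $l$, there is a finite structure $\mathbb Y$ of girth larger than $l$ with $\mathbb Y\to\mathbb A$ and $\mathbb Y\not\to\mathbb B$.

**Theorem 4.** *Every $\omega$-categorical binary structure of finite VC-dimension has the sparse incomparability property.*

For the proof, fix such a structure $\mathbb B$, with $D$ as in Section 2.2. Fix also a finite loopless structure $\mathbb A$ and an integer $l$ such that
$$\mathrm{CSP}_{>l}(\mathbb A)\subseteq\mathrm{CSP}(\mathbb B).\tag{$*$}$$
We must show that $\mathbb A\to\mathbb B$. We may assume that $l\ge4$ and that $\mathbb A$ has $q\geq 1$ arcs.

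We will build many instances of large girth that share a small *seed* and differ only in a random set of arcs far from it. By $\omega$-categoricity, many of their solutions can be made to agree on the seed. We then show that values taken from different solutions fit together, and assemble a homomorphism $\mathbb A\to\mathbb B$ using one solution for each vertex of $\mathbb A$.

### 3.1 Tame homomorphisms

A *partite structure* is a finite structure $\mathbb H$ with a homomorphism $\lambda\colon\mathbb H\to\mathbb A$ such that $v$ and $\lambda(v)$ always satisfy the same unary relations. Vertices and arcs of $\mathbb H$ lie *over* their images, and $\lambda^{-1}(a)$ is the *fibre* over $a$. A *copy* of one partite structure in another is its image under an injective homomorphism that respects fibres. An *ordering* of $\mathbb H$ is a linear order on each fibre.

A *flag* is a pair $(a,\varepsilon)$ where $\varepsilon$ is an arc of $\mathbb A$ and $a$ is one of its ends. For a vertex $z$ over $a$, let $N_\varepsilon(z)$ be the set of vertices joined to $z$ by an arc over $\varepsilon$. For $x\in B$, put
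$$B_{a,\varepsilon}(x)=\begin{cases}\{y:(x,y)\in R(\mathbb B)\}&\text{if }\varepsilon=(R,a,b),\\ \{y:(y,x)\in R(\mathbb B)\}&\text{if }\varepsilon=(R,b,a).\end{cases}$$
A sequence $y_1,\dots,y_s$ in $B$ is *$(a,\varepsilon)$-tame* if for every $x\in B$ the set $\{i:y_i\notin B_{a,\varepsilon}(x)\}$ is a union of at most $D$ intervals of $[s]$. Subsequences of tame sequences are tame.

For every $s$ there is a $k$ such that every sequence of length $k$ has a tame subsequence of length $s$. This is the usual alternation argument (see [14]). Colour each increasing $D$-tuple of indices by a membership pattern in $\{0,1\}^D$ that no set $B_{a,\varepsilon}(x)$ realizes on it. By Ramsey's theorem, a long subsequence omits the same pattern on all its $D$-tuples. This subsequence is tame, because a binary word with more than $D$ maximal runs of zeros contains every word of length $D$ as a subsequence.

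A map $f$ from an ordered partite structure to $B$ is *$(a,\varepsilon)$-tame* if for every $z$ over $a$, the values of $f$ on $N_\varepsilon(z)$, read in increasing order of the vertices, form an $(a,\varepsilon)$-tame sequence. It is *tame* if this holds for all flags.

The first lemma is a partite form of the ordering property of Nešetřil and Rödl [10], with their proof.

**Lemma 5.** *Let $Z\subseteq A$, and let $\mathbb G$ be an ordered partite structure of girth larger than $l$. There is a partite structure $\mathbb G'$ of girth larger than $l$ with a family of copies of $\mathbb G$ such that*

- *every arc of $\mathbb G'$, and every vertex not over $Z$, lies in exactly one of these copies, and*
- *for every ordering of $\mathbb G'$, one of these copies is order-preserving on all fibres over $Z$.*

*Proof.* Let $p$ be the number of vertices of $\mathbb G$ over $Z$. We may assume that $p\ge2$. For some $\delta>0$ and all large $n$, there is a $p$-uniform hypergraph on $[n]$ with at least $n^{1+\delta}$ edges and no cycle of length at most $l$ [4, 10].

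Start with the vertex set $[n]\times Z$, where $(i,c)$ lies over $c$. For each hyperedge $e$, independently choose a uniformly random bijection $\pi_e$ from the vertices of $\mathbb G$ over $Z$ to $e$. Add a copy of $\mathbb G$ in which each such vertex $v$ becomes $(\pi_e(v),\lambda(v))$ and all other vertices are new. The first item holds because the hypergraph is linear.

A cycle that is not contained in one copy splits into maximal paths lying in single copies. The two ends of each path have different first coordinates. So a cycle of length at most $l$ would give a cycle of length at most $l$ in the hypergraph.

Fix linear orders on the fibres over $Z$. For each $e$, at least one of the $p!$ bijections gives an order-preserving copy. Hence the second item fails with probability at most $(n!)^{|Z|}(1-1/p!)^{n^{1+\delta}}$, which is less than $1$ for large $n$. □

In the next proof we enlarge stars and treat them as hyperedges. This device is due to Nešetřil and Rödl [11]; see also [13, Section 2].

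**Lemma 6.** *Let $(a,\varepsilon)$ be a flag and $\mathbb H$ a partite structure of girth larger than $l$. There is a partite structure $\mathbb Y$ of girth larger than $l$ such that, for every ordering of $\mathbb Y$, every map $f\colon Y\to B$ is $(a,\varepsilon)$-tame on some copy of $\mathbb H$ with the inherited ordering.*

*Proof.* Let $b$ be the other end of $\varepsilon$. We may assume that $\mathbb H$ has a vertex over $a$. Let $s\ge2$ bound $|N_\varepsilon(z)|$ for all $z$ over $a$. Choose $k\geq s$ so that every sequence of length $k$ in $B$ has an $(a,\varepsilon)$-tame subsequence of length $s$.

*Construction.* Order $\mathbb H$ arbitrarily. For each $s$-element set $I\subseteq[k]$, form $\mathbb H_I$ as follows. Attach new leaves over $b$ to each vertex $z$ over $a$, by arcs over $\varepsilon$, until $|N_\varepsilon(z)|=k$. Insert the leaves into the order so that the old elements of $N_\varepsilon(z)$ occupy positions in $I$. This is possible because each leaf belongs to a single $z$.

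Let $\mathbb G$ be the ordered disjoint union of all $\mathbb H_I$, and obtain $\mathbb G'$ from Lemma 5 with $Z=\{b\}$. Every vertex $z$ of $\mathbb G'$ over $a$ still has $|N_\varepsilon(z)|=k$. Since $l\geq4$, these sets are distinct, and they are the edges of a linear $k$-uniform hypergraph $F$ on the fibre over $b$. Apply Theorem 3 to $F$ with $r=\binom ks$. We may assume that $\hat F$ is the union of the members of $\mathcal F$.

The fibre of $\mathbb Y$ over $b$ is $V(\hat F)$, and its fibre over $a$ is $E(\hat F)$. For each $F^*\in\mathcal F$ fix an isomorphism $F\to F^*$. It identifies the fibres of $\mathbb G'$ over $b$ and $a$ with $V(F^*)$ and $E(F^*)$. Extend this to a copy of $\mathbb G'$, using new vertices for the other fibres. Let $\mathbb Y$ be the union of these copies. Note that $N_\varepsilon(e)=e$ in $\mathbb Y$ for every $e\in E(\hat F)$.

*Girth.* A cycle of length at most $l$ lies in the union of at most $l$ of the copies of $\mathbb G'$, and hence in the union of the copies indexed by a forest. In the enumeration of this forest, each copy meets the union $\mathbb U$ of the earlier ones either in at most one vertex, or in the vertices of a star $T$ whose arcs belong to both. The star has centre $e\in E(\hat F)$, and its leaves are the elements of $e$.

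It suffices to check that gluing along $T$ preserves girth larger than $l$. Consider a cycle contained neither in $\mathbb U$ nor in the new copy. The vertices of $T$ cut it into paths. One of them lies in the new copy and not in $\mathbb U$, and another lies in $\mathbb U$ and not in the new copy. Each of the two can be closed to a cycle on its own side by at most two arcs of $T$, so each has length at least $l-1$. Thus the cycle has length at least $2l-2>l$.

*Tameness.* Given an ordering of $\mathbb Y$ and a map $f$, colour each $e\in E(\hat F)$ by an $s$-element set of positions in $e$ on which the values of $f$ are $(a,\varepsilon)$-tame. Some member of $\mathcal F$ is monochromatic, say of colour $I$. The corresponding copy of $\mathbb G'$ contains a copy of $\mathbb H_I$ that is order-preserving over $b$. For each vertex $z$ over $a$ in this copy, the set $N_\varepsilon(z)$ is the same as in $\mathbb Y$, and its old elements occupy positions in $I$. So $f$ is $(a,\varepsilon)$-tame on the copy of $\mathbb H$ inside $\mathbb H_I$. □

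**Corollary 7.** *Every ordered partite structure $\mathbb H$ of girth larger than $l$ has a tame homomorphism to $\mathbb B$.*

*Proof.* Obtain $\mathbb Y_0$ from $\mathbb H$ by Lemma 5 with $Z=A$. For $i=1,\dots,2q$, obtain $\mathbb Y_i$ from $\mathbb Y_{i-1}$ by Lemma 6 for the $i$-th flag. By $(*)$ there is a homomorphism $f\colon\mathbb Y_{2q}\to\mathbb B$.

Order $\mathbb Y_{2q}$ arbitrarily, and pass successively to copies of $\mathbb Y_{2q-1},\dots,\mathbb Y_0$ as in Lemma 6. Tameness for a flag is inherited by smaller copies, so $f$ is tame on the final copy of $\mathbb Y_0$. That copy contains an order-preserving copy of $\mathbb H$. □

### 3.2 Funnels

We will build our instances from matchings, using a switching argument in the style of Erdős and Sachs [5].

**Lemma 8.** *Let $\Delta\geq2$, and let $P,Q$ be disjoint vertex sets in a graph of girth larger than $l$, with $|P|=|Q|>3\Delta^{l+1}$. Suppose that the maximum degree is at most $\Delta$ after adding any matching between $P$ and $Q$. Then some perfect matching between $P$ and $Q$ can be added without creating a cycle of length at most $l$.*

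*Proof.* Add a largest matching that creates no such cycle, and suppose that $u\in P$ and $v\in Q$ are unmatched. Call two vertices *near* if their distance is now at most $l$. Each vertex is near at most $\Delta^{l+1}$ vertices. So some $v'\in Q$ is near neither $u$ nor $v$, and is not matched to a vertex near $v$. It is matched to some $u'$, since otherwise we could add $uv'$.

Replace $u'v'$ by $uv'$ and $u'v$. A cycle through exactly one new edge contains an old path from $u$ to $v'$ or from $u'$ to $v$. A cycle through both contains an old path from $v'$ to $v$, or an old path from $v'$ to $u'$ avoiding the edge $u'v'$. All these paths have length at least $l$. This contradicts maximality. □

Put $\eta=1/(4q)$ and $\rho=2^{l+2}$. For $j\ge0$ define
$$t_j=2^j\cdot\frac{8D}{\eta},\qquad \Delta_j=3q\rho\, t_j,\qquad s_j=2^{j+2}\Delta_{j+1}^{\,l+1}.$$
Then $s_{j+1}=\rho s_j$ and $\sum_{j\ge0}4D/t_j=\eta$.

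A *layer of level $j$* is a set of vertices divided into $t_j$ *blocks* of size $s_j$. Each vertex of the $i$-th block gets a *position* in the real interval $((i-1)/t_j,\,i/t_j)$. All positions, in all layers, are chosen distinct, and every fibre is ordered by position.

For $m\geq1$ we define an ordered partite structure $\mathbb H_m$.

- For each $a\in A$ there is a layer $V_a$ of level $m$ over $a$.
- For each arc $\varepsilon=(R,a,b)$ of $\mathbb A$ there is a *funnel* $L_0^\varepsilon,\dots,L_m^\varepsilon$. Here $L_m^\varepsilon=V_a$, and for $j<m$ the set $L_j^\varepsilon$ is a new layer of level $j$. It lies over $a$ if $m-j$ is even and over $b$ otherwise.
- For each block $P$ of $L_j^\varepsilon$ and each block $Q$ of $L_{j+1}^\varepsilon$, split $Q$ into $\rho$ sets of size $s_j$. Join $P$ to each of them by a perfect matching of arcs over $\varepsilon$.

Thus a vertex of a funnel has one neighbour in each block of the previous layer, and $\rho$ neighbours in each block of the next layer, whenever these layers exist. A vertex of level $j$ has degree at most $\Delta_j$. Adding the matchings in order of increasing $j$ by Lemma 8, we can make the girth of $\mathbb H_m$ larger than $l$. Fix such a choice for each $m$.

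The *seed* is $\bigcup_\varepsilon L_0^\varepsilon$. Its size $qt_0s_0$ does not depend on $m$.

Now let $n=t_ms_m$ be the size of each $V_a$, and choose a random set $M$ of further arcs. For each arc $\varepsilon=(R,a,b)$, each block of $V_a$ and each block of $V_b$, take a uniformly random perfect matching of arcs over $\varepsilon$ between the two blocks. All these choices are independent. So $M$ has $nt_m$ arcs over each $\varepsilon$.

Let $\mathbb H_M$ arise from $\mathbb H_m$ by adding $M$ and then deleting every arc of $M$ that lies on a cycle of length at most $l$. Its girth is larger than $l$. Call $M$ *clean* if at most $\eta nt_m$ arcs are deleted.

Given a map $g\colon H_m\to B$, we say that $M$ *samples* $g$ if for every arc $\varepsilon=(R,a,b)$, every $v\in V_b$ and every $x\in B$, the set $W=\{u\in V_a:(g(u),x)\notin R(\mathbb B)\}$ satisfies
$$\frac{|W|}{n}\le\frac{|\{u\in W:(R,u,v)\in M\}|}{t_m}+\eta .$$

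**Lemma 9.** *As $m\to\infty$, the probability that $M$ is clean tends to $1$. Moreover, there are numbers $p_m\to0$ such that, for every fixed $g\colon H_m\to B$, the probability that $M$ does not sample $g$ is at most $p_m$.*

*Proof.* Any $i\le l$ given arcs all belong to $M$ with probability at most $(2/s_m)^i$. Each vertex meets at most $\Delta_m$ arcs of $\mathbb H_m$ and at most $qn\le\Delta_ms_m$ possible arcs of $M$.

Describe a cycle of length $k$ with a distinguished arc from $M$ by one end of that arc, then $k-1$ steps around the cycle, and finally the distinguished arc. There are at most $|A|n$ starting vertices. Weighted by the probability bound, each step contributes a factor of at most $3\Delta_m$, and the last arc contributes at most $2q/s_m$. So the expected number of deleted arcs is at most
$$l\cdot|A|\,n\cdot(3\Delta_m)^l\cdot\frac{2q}{s_m}=o(n).$$
Markov's inequality gives the first claim.

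For the second, fix $\varepsilon$, $v$ and $W$. The $t_m$ vertices $u\in V_a$ with $(R,u,v)\in M$ are independent, one chosen uniformly from each block of $V_a$. By Hoeffding's inequality, the required bound fails with probability at most $e^{-2\eta^2t_m}$. For each $\varepsilon$ there are at most $(n+1)^D$ sets $W$. So we can take $p_m=qn(n+1)^De^{-2\eta^2t_m}$. This tends to $0$ because $\log n=O(m)$ and $t_m\ge2^m$. □

The next lemma carries agreement on the seed through the funnels. A small error arises in each layer, and the growth of $t_j$ keeps the total error small however large $m$ is.

**Lemma 10.** *Let $M$ and $M'$ be two outcomes of the random choice, with $M$ clean. Let $f\colon\mathbb H_M\to\mathbb B$ and $g\colon\mathbb H_{M'}\to\mathbb B$ be tame homomorphisms that agree on the seed. Then for each arc $\varepsilon=(R,a,b)$ of $\mathbb A$, at most $2\eta nt_m$ arcs $(R,u,v)\in M$ over $\varepsilon$ satisfy $(g(u),f(v))\notin R(\mathbb B)$.*

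*Proof.* Write $L_j=L_j^\varepsilon$. Call an arc $(R,u,v)$ over $\varepsilon$ *bad* if $(g(u),f(v))\notin R(\mathbb B)$. So we always evaluate $g$ over $a$ and $f$ over $b$. For $0\le j<m$, let $\beta_j$ be the proportion of bad arcs among the arcs between $L_j$ and $L_{j+1}$. Since $f$ and $g$ are homomorphisms that agree on $L_0$, we have $\beta_0=0$.

Let $1\le j\le m$ and $z\in L_j$. We claim that there is a union $J_z\subseteq[0,1]$ of at most $D$ intervals such that an arc of $\mathbb H_M$ over $\varepsilon$ at $z$ is bad exactly when its other end $y$ has its position in $J_z$.

- If $z$ lies over $a$, the arc is bad exactly when $f(y)\notin B_{a,\varepsilon}(g(z))$. The claim follows because $f$ is tame.
- If $z$ lies over $b$, then $j<m$, so $z$ has the same arcs in $\mathbb H_M$ and $\mathbb H_{M'}$. The arc is bad exactly when $g(y)\notin B_{b,\varepsilon}(f(z))$. The claim follows because $g$ is tame.

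The *back neighbours* of $z$ are its neighbours in $L_{j-1}$. Its *forward neighbours* are its neighbours in $L_{j+1}$ if $j<m$, and the vertices $v\in V_b$ with $(R,z,v)\in M$ if $j=m$.

Each of these two sets has equally many elements in every block of a layer, of some level $i\ge j-1$. At most $2D$ of the $t_i$ block intervals contain an endpoint of $J_z$. Hence the proportion of the set with position in $J_z$ differs from the length of $J_z$ by at most $2D/t_i\le2D/t_{j-1}$. So the proportion for the forward neighbours exceeds that for the back neighbours by at most $4D/t_{j-1}$.

Let $\beta_m$ be the proportion of arcs $(R,z,v)\in M$ over $\varepsilon$ for which $v$ has its position in $J_z$. All vertices of $L_j$ have the same number of back neighbours, and the same number of forward neighbours. Averaging over $z\in L_j$ therefore gives
$$\beta_j\le\beta_{j-1}+\frac{4D}{t_{j-1}}\qquad(1\le j\le m).$$
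Thus $\beta_m\le\eta$. Every bad arc of $M$ is either counted by $\beta_m$ or was deleted in forming $\mathbb H_M$. As $M$ is clean, the lemma follows. □

### 3.3 Assembling a homomorphism

*Proof of Theorem 4.* Let $\Omega$ be the number of orbits of $\mathrm{Aut}(\mathbb B)$ on tuples of length $qt_0s_0$. By Lemma 9, we can choose $m$ so that $M$ is clean with probability at least $1/2$ and $2\Omega qp_m<1$.

For every outcome $M$, Corollary 7 gives a tame homomorphism $f_M\colon\mathbb H_M\to\mathbb B$. There is a set $\mathcal M$ of clean outcomes, of probability at least $1/(2\Omega)$, for which the restrictions of $f_M$ to the seed lie in a single orbit. Composing with an automorphism of $\mathbb B$ preserves tameness. So we may assume that all $f_M$ with $M\in\mathcal M$ agree on the seed.

Choose outcomes $M_a$ for $a\in A$ independently, each conditioned on lying in $\mathcal M$, and write $f_a=f_{M_a}$. Let $(R,a,b)$ be an arc of $\mathbb A$. Since $a\ne b$, the outcome $M_b$ is independent of $f_a$. So it fails to sample $f_a$ with probability at most $2\Omega p_m$. We can therefore fix the outcomes so that $M_b$ samples $f_a$ for every arc $(R,a,b)$.

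For such an arc, apply the sampling inequality to each $v\in V_b$ with $x=f_b(v)$, and average over $v$. Then apply Lemma 10 with $f=f_b$ and $g=f_a$. This gives
$$\frac{|\{(u,v)\in V_a\times V_b:(f_a(u),f_b(v))\notin R(\mathbb B)\}|}{n^2}\le2\eta+\eta .$$

Finally, choose $u_a\in V_a$ uniformly and independently for $a\in A$. The map $a\mapsto f_a(u_a)$ preserves all unary relations. It violates some arc with probability at most $3\eta q=3/4$. Hence $\mathbb A\to\mathbb B$. □

**Example 11.** Theorem 4 fails without $\omega$-categoricity. Let $\mathbb B$ be the disjoint union of all finite digraphs of girth larger than $4$. Two vertices have at most one common neighbour, so no set of three vertices is shattered. Every finite digraph of girth larger than $4$ maps to $\mathbb B$, but the symmetric edge $\mathbb K_2$ does not.

## 4 Applications and discussion

### 4.1 Minimal factors

For the targets in Theorem 4, the instances of large girth determine all loopless instances.

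**Corollary 12.** *Let $\mathbb B$ be an $\omega$-categorical binary structure of finite VC-dimension, and $\mathbb S$ any structure with the same signature. If $\mathrm{CSP}_{>l}(\mathbb S)\subseteq\mathrm{CSP}(\mathbb B)$ for some $l$, then $\mathrm{CSP}_{>1}(\mathbb S)\subseteq\mathrm{CSP}(\mathbb B)$.*

*Proof.* If some $\mathbb A\in\mathrm{CSP}_{>1}(\mathbb S)$ did not map to $\mathbb B$, Theorem 4 would give a member of $\mathrm{CSP}_{>l}(\mathbb A)\subseteq\mathrm{CSP}_{>l}(\mathbb S)$ that does not map to $\mathbb B$. □

For a finite binary structure $\mathbb C$, let $\mathbb C^*$ be obtained by replacing each vertex with countably many twins and then deleting all loops. Formally, its domain is $C\times\mathbb N$, and a tuple belongs to a relation if it has no repeated entry and its projection belongs to that relation in $\mathbb C$. Every countable loopless structure that maps to $\mathbb C$ also maps to $\mathbb C^*$. In particular, $\mathbb C$ and $\mathbb C^*$ are homomorphically equivalent if $\mathbb C$ is loopless.

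**Theorem 13.** *Let $\mathbb S$ be a binary structure whose CSP is in GMSNP, or more generally is finite-domain up to high girth, and let $\mathbb C$ be its minimal finite factor. For every $\omega$-categorical structure $\mathbb B$ of finite VC-dimension with the same signature, the following statements hold.*

- *If $\mathbb S\to\mathbb B$, then $\mathbb C^*\to\mathbb B$. The converse holds if $\mathbb S$ is countable and loopless.*
- *If $\mathbb C$ is loopless, then $\mathbb S\to\mathbb B$ if and only if $\mathbb C\to\mathbb B$.*

*Proof.* Suppose that $\mathbb S\to\mathbb B$. By Theorem 2 there is an $l$ with $\mathrm{CSP}_{>l}(\mathbb C)=\mathrm{CSP}_{>l}(\mathbb S)\subseteq\mathrm{CSP}(\mathbb B)$. By Corollary 12, every finite substructure of $\mathbb C^*$ maps to $\mathbb B$, and compactness gives $\mathbb C^*\to\mathbb B$. The remaining claims follow from $\mathbb S\to\mathbb C$ and the remarks above. □

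### 4.2 Graphs and digraphs

For $\omega$-categorical binary templates of finite VC-dimension, a CSP can be finite-domain up to high girth only for the obvious reason.

**Corollary 14.** *Let $\mathbb B$ be an $\omega$-categorical binary structure of finite VC-dimension. Then $\mathrm{CSP}(\mathbb B)$ is finite-domain up to high girth if and only if $\mathbb C^*\to\mathbb B\to\mathbb C$ for some finite $\mathbb C$. If $\mathbb B$ is a digraph, this happens if and only if $\mathbb B$ is homomorphically equivalent to a finite digraph or to $\mathbb K_\omega$.*

*Proof.* For the forward direction, apply Theorem 13 with $\mathbb S=\mathbb B$. Conversely, $\mathbb C^*\to\mathbb B\to\mathbb C$ implies $\mathrm{CSP}_{>1}(\mathbb B)=\mathrm{CSP}_{>1}(\mathbb C)$.

Now let $\mathbb B$ be a digraph with $\mathbb C^*\to\mathbb B\to\mathbb C$. If $\mathbb C$ is loopless, then $\mathbb B$ is equivalent to $\mathbb C$. Otherwise $\mathbb K_\omega\to\mathbb C^*\to\mathbb B$. Then $\mathbb B$ is equivalent to a loop if it has one, and to $\mathbb K_\omega$ if it does not. Conversely, a finite digraph is its own finite representative, and the loop is a finite representative of $\mathbb K_\omega$. □

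This explains Example 11 of [7]. The generic circular triangle-free graph considered there is $\omega$-categorical, and its neighbourhoods are circular arcs, so it has finite VC-dimension. It has no triangle, although its minimal finite factor is $\mathbb K_3$. Hence its CSP is not finite-domain up to high girth, and no result on circular chromatic numbers is needed to see this.

Applying Theorem 4 to $\mathbb A=\mathbb K_k$ extends Erdős's theorem on girth and chromatic number to infinite targets.

**Corollary 15.** *Let $\mathbb G$ be a loopless $\omega$-categorical graph of finite VC-dimension with no clique on $k$ vertices. Then there are finite $k$-colourable graphs of arbitrarily large girth that do not map to $\mathbb G$.*

### 4.3 NIP

An individual target of infinite VC-dimension can have the property in Question 1. For instance, the random bipartite graph is homomorphically equivalent to $\mathbb K_2$. Once we pass to definable structures, however, the answer is exact.

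**Theorem 16.** *The following statements are equivalent for every $\omega$-categorical structure $\mathbb M$.*

1. *$\mathbb M$ is NIP.*
2. *Every binary structure definable in $\mathbb M$ has the sparse incomparability property.*
3. *Every digraph definable in $\mathbb M$ has the sparse incomparability property.*
4. *Every digraph definable in $\mathbb M$ has the property in Question 1.*

*Proof.* Binary structures definable in $\mathbb M$ are $\omega$-categorical, and they have finite VC-dimension if $\mathbb M$ is NIP. So (1) implies (2) by Theorem 4. Clearly (2) implies (3).

Assume (3), let $\mathbb B$ be a digraph definable in $\mathbb M$, and let $\mathbb S$ and $\mathbb C$ be as in Question 1. Choose $l$ with $\mathrm{CSP}_{>l}(\mathbb S)=\mathrm{CSP}_{>l}(\mathbb C)$. If $\mathbb C\not\to\mathbb B$, then some member of this class does not map to $\mathbb B$, and so $\mathbb S\not\to\mathbb B$. This proves (4).

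Finally, suppose that $\phi(\bar x,\bar y)$ witnesses the failure of (1). Define a digraph $\mathbb B$ on the tuples $(\bar x,\bar y)$, with an arc from $(\bar x,\bar y)$ to $(\bar x',\bar y')$ when
$$\phi(\bar x,\bar y')\wedge\neg\phi(\bar x',\bar y).$$
It has no loops and no pairs of opposite arcs, so $\mathbb K_2\not\to\mathbb B$. On the other hand, every finite oriented graph maps to $\mathbb B$. Indeed, choose a shattered set of tuples $\bar x_u$ indexed by its vertices, and choose $\bar y_v$ so that $\phi(\bar x_u,\bar y_v)$ holds exactly when $(u,v)$ is an arc. Then $v\mapsto(\bar x_v,\bar y_v)$ is a homomorphism.

Let $\mathbb S$ be the disjoint union of all finite bipartite oriented graphs. By compactness, $\mathbb S\to\mathbb B$. The problem $\mathrm{CSP}(\mathbb S)$ is in GMSNP: colour the vertices with two colours, and forbid monochromatic arcs and pairs of opposite arcs. Since $\mathrm{CSP}_{>2}(\mathbb S)=\mathrm{CSP}_{>2}(\mathbb K_2)$, the minimal finite factor of $\mathbb S$ is $\mathbb K_2$. So (4) fails. □

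### 4.4 A structure with no minimal finite factor

The structures covered by Theorem 4 need not have minimal finite factors themselves. The proof adapts the orientation argument of Evans, Hubička and Nešetřil [6].

**Theorem 17.** *There is an $\omega$-categorical binary structure of finite VC-dimension that has no minimal finite factor.*

*Proof.* Hrushovski's construction gives an $\omega$-categorical graph $\Gamma$ in which every vertex has infinite degree and any $k$ vertices span at most $2k$ edges (see [6, Section 4]). A *dart* is an ordered pair $(u,v)$ of adjacent vertices, with *tail* $u$ and *head* $v$. A *fan* is a 5-tuple of distinct darts with a common tail. Let $\mathbb S$ consist of all darts and fans, with the following relations:

- $\mathrm{Rev}(e,e')$ holds if the dart $e'$ is the reverse of the dart $e$;
- $\mathrm{Next}(e,e')$ holds if the head of the dart $e$ is the tail of the dart $e'$;
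- $P_i(x,e)$, for $i\in[5]$, holds if $e$ is the $i$-th dart of the fan $x$.

The group $\mathrm{Aut}(\Gamma)$ acts on $\mathbb S$ with finitely many orbits on tuples of each length, so $\mathbb S$ is $\omega$-categorical. In each relation, any two out-neighbourhoods are equal or disjoint, and so are any two in-neighbourhoods. Thus $\mathbb S$ has finite VC-dimension.

Suppose that $\mathbb C$ is a minimal finite factor of $\mathbb S$, and let $n=|C|$. Every finite subgraph of $\Gamma$ has a vertex of degree at most $4$. So, by a compactness argument, $\Gamma$ has an acyclic orientation with out-degrees at most $4$. Each vertex reaches boundedly many others in at most $n$ steps. Hence there is a finite vertex colouring $c$ in which the ends of every directed path of length between $1$ and $n$ get different colours.

Let $C_i(v)$ be the set of colours at the ends of directed paths of length $i$ from $v$, and put $\kappa(v)=(C_0(v),\dots,C_n(v))$. Map each dart $(u,v)$ to $(\sigma,\kappa(u),\kappa(v))$, where the *sign* $\sigma$ is positive if the dart agrees with the orientation and negative otherwise. Map each fan to the tuple of images of its darts. The resulting homomorphic image $\mathbb A$ of $\mathbb S$ is finite and has three properties.

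1. $\mathrm{Rev}$ only joins elements of opposite signs.
2. If $P_i(x,y_i)$ holds for all $i\in[5]$, then some $y_i$ is negative.
3. There is no closed directed $\mathrm{Next}$-walk of length $k\in[n]$ through positive elements.

The first two are immediate. For the third, note that a positive dart $(u,v)$ satisfies $C_i(v)\subseteq C_{i+1}(u)$ for $i<n$. A closed walk as in (3) would therefore give $C_0(v)\subseteq C_k(v)$ for some $v$, contrary to the choice of $c$.

By minimality, there are homomorphisms $\mathbb S\to\mathbb C\to\mathbb A$. Call a dart *chosen* if their composition sends it to a positive element. By (1), one dart of each edge of $\Gamma$ is chosen. By (2), each vertex is the tail of at most four chosen darts. As all degrees are infinite, every vertex is the head of a chosen dart. So there is a directed $\mathrm{Next}$-walk through $n+1$ chosen darts. Two of them have the same image in $\mathbb C$, which contradicts (3). □

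### 4.5 Open questions

The restriction to binary signatures enters in Lemma 10. There, the other ends of the arcs at a vertex are all evaluated by one homomorphism, so its tameness applies. For a ternary relation, the remaining entries of a tuple can be evaluated by two different homomorphisms, and our argument does not cover this case.

**Question 18.** *Does sparse incomparability hold for $\omega$-categorical NIP targets of arbitrary finite signature, for inputs whose tuples have no repeated entries?*

Our witnesses come from Ramsey constructions, and we obtain no polynomial bound on their size. So Theorem 4 does not provide a reduction between decision problems.

**Question 19.** *Let $\mathbb B$ be an $\omega$-categorical binary structure of finite VC-dimension. Does $\mathrm{CSP}_{>1}(\mathbb B)$ reduce in polynomial time to $\mathrm{CSP}_{>l}(\mathbb B)$ for every $l$?*
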